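\documentclass[journal]{IEEEtran}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\cM}{{\mathcal{M}}}
\newcommand{\EE}{{\mathbb{E}}}
\newcommand{\PP}{{\mathbb{P}}}
\newcommand{\amax}{\alpha_{\max}}

\title{Growth Rate of the Weight Distribution of Doubly-Generalized LDPC Codes: A Short Proof via the Beta Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flanagan, Paolini, Chiani and Fossorier expressed the growth rate of the weight distribution of an irregular doubly-generalized LDPC (D-GLDPC) ensemble through the positive solution of a $4\times4$ polynomial system. A short, self-contained proof of their formula is given. Euler's beta integral removes the sum over edge weights, and the only asymptotic estimate that remains concerns the return of a centered random walk to the origin. The proof covers every rational normalized weight strictly between zero and the maximum; outside this interval the system has no positive solution. The original statement needs two corrections, and examples show that both are necessary. The solution need not be unique, and one that maximizes the formula must be used. Also, when every local code contains the all-ones word, there is one exceptional weight at which the value $0$ must be included in the maximum.
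\end{abstract}

\section{Introduction}
Doubly-generalized LDPC (D-GLDPC) codes \cite{wang} extend the codes of Gallager \cite{gallager} and Tanner \cite{tanner} by allowing an arbitrary linear block code at every variable node (VN) and every check node (CN). The number of codewords of linear weight in such an ensemble is described, on average, by the growth rate of the weight distribution. For LDPC ensembles this function was studied in \cite{gallager,litsyn,burshtein,di}, among other works.

For unstructured irregular D-GLDPC ensembles, Flanagan, Paolini, Chiani and Fossorier \cite{source} obtained the growth rate from four equations in four unknowns; see also the journal version \cite{journal}. Their proof divides the weight among the node types and estimates each part by coefficient asymptotics taken from \cite{di}. It then solves two constrained optimization problems by Lagrange multipliers, with the inequality constraints set aside.

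Two shorter derivations of formulas of this kind are known, and they are the closest to the present work. For multi-edge type LDPC codes, Kasai \emph{et al.} \cite{kasai} multiply the local enumerators together, apply a coefficient estimate of Burshtein and Miller \cite{burshtein} at every edge weight, and maximize over the edge weight. For random factor graphs, Mori \cite{mori} counts by the method of types and applies Lagrange multipliers to the resulting entropy functional. Both state the answer as a maximum over stationary points. To prove the D-GLDPC formula in full along either line, one must still control the estimates over the whole feasible region, respect the divisibility constraints on the weights, and decide whether the maximum lies on the boundary.

In this paper the sum over edge weights is removed before any asymptotics are taken. The beta integral shows that, up to a factor linear in the block length, the average number of codewords is the largest constant term in a one-parameter family of Laurent polynomials. A constant term is bounded above by every value of its polynomial at positive arguments. At the minimum, the loss in this bound is the return probability of a centered random walk, which is only polynomially small. It remains to maximize a smooth function of one real variable. The argument uses no division of weight among types, no entropy functional, no Lagrange multipliers and no imported coefficient asymptotics, and its one estimate need not be uniform in the parameter.

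The theorem of \cite{source} cannot be proved exactly as printed. It asserts that the positive solution is unique, and this fails even for LDPC codes. We prove that the formula holds at the best solution, and hence as printed whenever the solution is unique, for all rational weights strictly between zero and the maximum, with at most one exception. We also determine the growth rate at the exceptional weight, where the printed formula can fail even if the solution is unique.

The ingredients are classical. Exponential tilting goes back to Cram\'er and Chernoff, and Lemma~\ref{lem:walk} is a standard type-counting argument (cf.\ \cite{burshtein} and \cite[Ch.~11]{cover}). Taking the product of the local enumerators, and maximizing over solutions, are as in \cite{di,kasai,mori}. Related max--min expressions occur in work on the Bethe approximation and on stable polynomials \cite{straszak,anari}. No result of these papers is used in the proof.

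\section{Preliminaries and Notation}\label{sec:prelim}
We keep the notation of \cite{source}. The ensemble $\cM_n$ has $n$ VNs, $m$ CNs and $E$ edges, where $E=n/\int\lambda$ and $m=E\int\rho$ for fixed constants $\int\lambda$ and $\int\rho$. The finite sets $I_v$ and $I_c$ index the VN and CN types.

A fraction $\delta_t>0$ of the VNs have type $t\in I_v$. Each of them encodes $k_t\ge1$ input bits into $q_t$ edge bits by a binary generator matrix of full rank. Its enumerator $B^{(t)}(x,y)$ is the sum of $x^uy^v$ over all input words, where $u$ is the input weight and $v$ the output weight. A fraction $\gamma_t>0$ of the CNs have type $t\in I_c$. Each of them carries a nonzero binary linear code of length $s_t$ with weight enumerator $A^{(t)}(z)$. Counting edges from both sides gives
\begin{equation}\label{eq:edges}
\sum_{t\in I_v}\delta_tq_t=\frac{\int\rho}{\int\lambda}\sum_{t\in I_c}\gamma_ts_t=\frac1{\int\lambda}\;.
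\end{equation}
The ensemble is defined when all $\delta_tn$ and $\gamma_tm$ are integers, that is, when $n$ is a multiple of some fixed $n_0$.

The $E$ VN sockets are joined to the $E$ CN sockets by a uniformly random permutation. A codeword is a choice of all VN input words for which every CN receives a local codeword. Its weight is the total input weight, and $N_w$ is the number of codewords of weight $w$. Logarithms are natural.

\begin{definition}
A \emph{configuration} consists of an input word at each VN and a local codeword at each CN, with no consistency required. Its total VN input weight, VN output weight and CN weight are denoted by $U$, $V$ and $W$, respectively.
\end{definition}

Let $c_{w,v}$ be the number of configurations with $U=w$ and $V=W=v$. A random permutation carries the VN bits of such a configuration onto its CN bits with probability $1/\binom Ev$. Therefore
\begin{equation}\label{eq:count}
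\EE[N_w]=\sum_{v=0}^{E}c_{w,v}\Big/\binom Ev\;.
\end{equation}
Let $\amax$ be the supremum of $w/n$ over all $n$ and $w$ with $\EE[N_w]>0$. For each rational $\alpha\in(0,\amax)$ there are infinitely many $n$ with $\EE[N_{\alpha n}]>0$. To see this, take a configuration with $V=W$ and $U/n>\alpha$, and place copies of it beside copies of the zero configuration in the appropriate proportion.

\begin{definition}
Suppose that every VN code and every CN code contains the all-ones word, and let $u_t$ be the weight of the input that generates this word at a VN of type $t$. Then $\alpha_1=\sum_{t\in I_v}\delta_tu_t$ is called the \emph{exceptional weight}. If some local code lacks the all-ones word, no weight is exceptional.
\end{definition}

When $\alpha_1$ exists, every code in the ensemble has a codeword of weight $\alpha_1n$. If all VNs are repetition codes, then $\alpha_1=1=\amax$, so LDPC and generalized LDPC ensembles have no exceptional weight in $(0,\amax)$.

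\section{Growth Rate of Irregular D-GLDPC Code Ensembles}\label{sec:result}
The growth rate is
\begin{equation}\label{eq:G}
G(\alpha)=\lim_{n\to\infty}\frac1n\log\EE[N_{\alpha n}]\;,
\end{equation}
where, as in \cite{source}, $n$ runs over the values for which $\alpha n$ is an integer and $\EE[N_{\alpha n}]>0$. In particular, $\alpha$ is rational. The system of \cite{source}, in the unknowns $x,y,z,\beta>0$, is
\begin{align}
z\,\frac{\int\rho}{\int\lambda}\sum_{t\in I_c}\gamma_t\frac{\mathrm d}{\mathrm dz}\log A^{(t)}(z)&=\beta\;,\label{eq:z}\\
x\sum_{t\in I_v}\delta_t\frac{\partial}{\partial x}\log B^{(t)}(x,y)&=\alpha\;,\label{eq:x}\\
y\sum_{t\in I_v}\delta_t\frac{\partial}{\partial y}\log B^{(t)}(x,y)&=\beta\;,\label{eq:y}\\
\Big(\beta\int\lambda\Big)(1+yz)&=yz\;.\label{eq:beta}
\end{align}
By the \emph{value} of a positive solution we mean the expression given for $G(\alpha)$ in \cite[Theorem 1]{source}, namely
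\begin{multline}\label{eq:value}
\sum_{t\in I_v}\delta_t\log B^{(t)}(x,y)-\alpha\log x\\
+\frac{\int\rho}{\int\lambda}\sum_{t\in I_c}\gamma_t\log A^{(t)}(z)+\frac{\log(1-\beta\int\lambda)}{\int\lambda}\;.
\end{multline}

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,\amax)$ be rational. Then the limit (\ref{eq:G}) exists, and the following statements hold.
\begin{enumerate}
\item If $\alpha$ is not exceptional, then (\ref{eq:z})--(\ref{eq:beta}) has a positive solution, and $G(\alpha)$ is the largest value of a positive solution. In particular, if the solution is unique, then $G(\alpha)$ equals (\ref{eq:value}).
\item If $\alpha$ is exceptional, then $G(\alpha)$ is the maximum of $0$ and the values of the positive solutions, if any.
\end{enumerate}
For $\alpha\notin(0,\amax)$ the system has no positive solution.
\end{theorem}

The last assertion shows that the restriction on $\alpha$ omits no case in which the formula has a meaning.

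\section{Proof of the Main Result}\label{sec:proof}
Let $\Phi(x,y,z)$ be the expression (\ref{eq:value}) with $\beta$ eliminated by (\ref{eq:beta}), so that its last term is $-\log(1+yz)/\int\lambda$. Equations (\ref{eq:z}), (\ref{eq:x}) and (\ref{eq:y}) then say that $z\,\partial_z\Phi$, $x\,\partial_x\Phi$ and $y\,\partial_y\Phi$ vanish. Thus the positive solutions are exactly the critical points of $\Phi$, and the value of a solution is $\Phi$ at that point.

We change coordinates by setting $\tau=yz$ and $\Phi_\tau(x,y)=\Phi(x,y,\tau/y)$. Multiplying out the local enumerators gives
\begin{equation}\label{eq:laurent}
e^{n\Phi_\tau(x,y)}=\sum_{\text{configurations}}\frac{\tau^W}{(1+\tau)^E}\;x^{U-\alpha n}\,y^{V-W}\;.
\end{equation}
Draw a configuration with probability proportional to its term in (\ref{eq:laurent}), and put
\[
S_n=(U-\alpha n,\;V-W)\;.
\]
The nodes choose their words independently, so $S_{\ell n_0}$ is a sum of $\ell$ independent copies of $S_{n_0}$. Differentiating (\ref{eq:laurent}) shows that the gradient and the Hessian of $n\Phi_\tau$ with respect to $(\log x,\log y)$ are the mean and the covariance matrix of $S_n$.

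In the first two subsections, $\alpha\in(0,\amax)$ is rational.

\subsection{A Max--Min Formula for the Growth Rate}
\begin{lemma}\label{lem:walk}
Let $X_1,X_2,\dots$ be i.i.d.\ with mean zero and finitely many values, all in $\mathbb Q^2$. There is a constant $C$ such that, for all large $\ell$, the probability $\PP(X_1+\dots+X_\ell=0)$ is either zero or at least $\ell^{-C}$.
\end{lemma}
\begin{IEEEproof}
Let the values be $\xi_1,\dots,\xi_d$, with probabilities $\pi_j>0$. The space
\[
L=\Big\{r\in\mathbb R^d:\ \sum_jr_j=0,\ \sum_jr_j\xi_j=0\Big\}
\]
is defined by rational equations, so we may fix a basis of $L$ consisting of integer vectors. If the probability is nonzero, some integer vector $\nu$ satisfies $\sum_j\nu_j=\ell$ and $\sum_j\nu_j\xi_j=0$, and then $\ell\pi-\nu\in L$. Expand $\ell\pi-\nu$ in the basis, round the coefficients to integers, and add the result to $\nu$. The new integer vector $\mu$ satisfies the same two equations, and $\mu=\ell\pi+O(1)$. For large $\ell$ its entries are positive. By Stirling's formula, the probability that each $\xi_j$ occurs exactly $\mu_j$ times has logarithm
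\[
-\sum_j\mu_j\log\frac{\mu_j}{\ell\pi_j}+O(\log\ell)=O(\log\ell)\;.
\]
On this event the sum is zero.
\end{IEEEproof}

\medskip
We first minimize $\Phi_\tau$. Since $\alpha<\amax$, for some $n$ there is a configuration with $U=\alpha n+a$ and $V=W=v$, where $a>0$. Full rank of the generator matrices gives $v>0$. By keeping or zeroing its VN part and its CN part, we see that $S_n$ takes the four values
\[
(a,0),\quad(-\alpha n,0),\quad(a,v),\quad(-\alpha n,-v)\;.
\]
The origin is interior to their convex hull. Hence (\ref{eq:laurent}) tends to infinity as $|(\log x,\log y)|\to\infty$, and the covariance matrix of $S_n$ is positive definite. So $\Phi_\tau$ has exactly one critical point $(x_\tau,y_\tau)$, which is its minimum and, by the implicit function theorem, depends smoothly on $\tau$. Put
\[
\psi(\tau)=\Phi_\tau(x_\tau,y_\tau)\;.
\]

Now let $\alpha n$ be an integer, and let $K_n(\tau)$ be the constant term of (\ref{eq:laurent}) as a Laurent polynomial in $x$ and $y$. With $p=\tau/(1+\tau)$,
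\[
K_n(\tau)=\sum_vc_{\alpha n,v}\;p^v(1-p)^{E-v}\;.
\]
The binomial theorem and the beta integral give
\[
p^v(1-p)^{E-v}\le\binom Ev^{-1}=(E+1)\int_0^1\theta^v(1-\theta)^{E-v}\,\mathrm d\theta\;.
\]
Multiplying by $c_{\alpha n,v}$, summing over $v$ and using (\ref{eq:count}), we obtain
\begin{equation}\label{eq:sandwich}
\sup_{\tau>0}K_n(\tau)\le\EE[N_{\alpha n}]\le(E+1)\sup_{\tau>0}K_n(\tau)\;.
\end{equation}
On the other hand, for the random configuration drawn at $(x_\tau,y_\tau)$,
\begin{equation}\label{eq:tilt}
K_n(\tau)=e^{n\psi(\tau)}\,\PP(S_n=0)\;.
\end{equation}

A probability is at most $1$, so (\ref{eq:sandwich}) and (\ref{eq:tilt}) give $\EE[N_{\alpha n}]\le(E+1)e^{n\sup\psi}$. For the reverse bound, fix $\tau$. The steps of the walk have mean zero, because $(x_\tau,y_\tau)$ is a critical point. By (\ref{eq:count}), $\PP(S_n=0)>0$ whenever $\EE[N_{\alpha n}]>0$. For all large such $n$, Lemma~\ref{lem:walk} therefore gives $\EE[N_{\alpha n}]\ge n^{-C}e^{n\psi(\tau)}$, with $C$ depending on $\tau$. Since $\tau$ is arbitrary, the limit (\ref{eq:G}) exists and
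\begin{equation}\label{eq:maxmin}
G(\alpha)=\sup_{\tau>0}\psi(\tau)=\sup_{\tau>0}\;\min_{x,y>0}\Phi(x,y,\tau/y)\;.
\end{equation}

\subsection{From the Max--Min Formula to the Polynomial System}
A critical point of $\Phi$ is in particular a critical point of $\Phi_\tau$ for $\tau=yz$, so its value is $\psi(\tau)\le G(\alpha)$. Conversely, suppose that $\psi$ attains its supremum at $\tau$. At $(x_\tau,y_\tau)$ we have $\partial_x\Phi_\tau=\partial_y\Phi_\tau=0$, and then $\partial_\tau\Phi_\tau=\psi'(\tau)=0$ by the chain rule. This is a critical point of $\Phi$ with value $G(\alpha)$.

To decide whether the supremum is attained, we use the bound
\[
\psi(y^2)\le\Phi(x,y,y)\qquad\text{for every }x>0\;.
\]
As $y\to0$, every local enumerator tends to $1$, so the right side tends to $-\alpha\log x$. Since $x$ is arbitrary, $\psi(\tau)\to-\infty$ as $\tau\to0$.

As $y\to\infty$, divide each $B^{(t)}$ by $y^{q_t}$, each $A^{(t)}$ by $y^{s_t}$, and $1+y^2$ by $y^2$. By (\ref{eq:edges}), this leaves $\Phi(x,y,y)$ unchanged. The divided enumerators tend to $x^{u_t}$ and $1$, respectively, if the local code contains the all-ones word, and to $0$ if it does not. Hence the right side tends to $-\infty$ if some local code lacks the all-ones word, and to $(\alpha_1-\alpha)\log x$ otherwise.

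If $\alpha$ is not exceptional, it follows that $\psi(\tau)\to-\infty$ as $\tau\to\infty$ as well. The supremum is attained, which proves statement 1. If $\alpha=\alpha_1$, it follows that $\limsup_{\tau\to\infty}\psi(\tau)\le0$, so the supremum is attained whenever $G(\alpha)>0$. Also $G(\alpha_1)\ge0$, because $N_{\alpha_1n}\ge1$. This proves statement 2.

\subsection{The Range of $\alpha$}
Suppose that the system has a positive solution for some real $\alpha$. Then $\alpha>0$ by (\ref{eq:x}). For the random configuration drawn at this solution with $n=n_0$, the vector $(U,V-W)$ has mean $(\alpha n_0,0)$. Its values are not collinear, since they include the origin, a point with $U=0<W$, and a point with $U>0$. The mean is therefore interior to their convex hull, and so $(\alpha'n_0,0)$ is a rational convex combination of them for some rational $\alpha'>\alpha$. Clearing denominators and placing the corresponding configurations side by side gives a configuration with $V=W$ and $U/n=\alpha'$. Thus $\alpha<\amax$, and Theorem~\ref{thm:main} is proved.\hfill$\blacksquare$

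\section{Examples}\label{sec:examples}
The two ensembles below show that neither correction to the statement in \cite{source} can be dropped. They play no part in the proof.

\subsection{An LDPC Ensemble with More Than One Solution}
Let $49/50$ of the VNs be repetition codes of length $2$, and let the others be repetition codes of length $102$. Let every CN be a single parity-check code of length $5$, so that $A(z)=1+10z^2+5z^4$. Then $E=4n$, $m=4n/5$, and the design rate is $1/5$. No weight is exceptional.

For $\alpha=1/2$, the point $(x,y,z,\beta)=(1,1,1,2)$ solves the system, and its value is $\frac15\log2<0.139$.

Now let $n$ be a multiple of $200$. In (\ref{eq:count}), keep only the configurations in which $n/2$ of the degree-$2$ VNs are nonzero, all other VNs are zero, and the fractions of CNs of weights $0$, $2$ and $4$ are $13/32$, $18/32$ and $1/32$. These configurations have $V=W=n$. With $h$ denoting the binary entropy function, Stirling's formula gives
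\begin{align*}
G(\tfrac12)&\ge\tfrac{49}{50}\,h(\tfrac{25}{49})-4h(\tfrac14)\\
&\quad+\tfrac45\Big(\tfrac{13}{32}\log\tfrac{32}{13}+\tfrac{18}{32}\log\tfrac{320}{18}+\tfrac1{32}\log160\Big)\\
&>0.6790-2.2494+1.7147>0.144\;.
\end{align*}
By Theorem~\ref{thm:main} there is a second positive solution, and the first one does not give the growth rate.

\subsection{An Exceptional Weight with a Unique Solution}
Let every VN have the generator matrix with rows $1111$ and $1100$, and let every CN be a repetition code of length $3$. The design rate is negative, which the definition of the ensemble permits. Here
\[
B(x,y)=1+xy^2+xy^4+x^2y^2,\qquad A(z)=1+z^3,
\]
with $E=4n$, $\alpha_1=1$ and $\amax=2$.

Take $\alpha=1$. Equation (\ref{eq:x}) gives $xy=1$. Equations (\ref{eq:z}), (\ref{eq:beta}) and (\ref{eq:y}) then give, in turn,
\[
\frac{\beta}{4-\beta}=z^3=yz=\frac{1+y+2y^3}{3+y}\;.
\]
Hence $y=z^2$ and
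\[
(z-1)^2(2z^4+3z^3+4z^2+2z+1)=0\;.
\]
The only positive solution is $(1,1,1,2)$, and its value is $-\frac23\log2$. However, every code in the ensemble has a codeword of weight $n$, so this negative value is not the growth rate. Statement 2 of Theorem~\ref{thm:main} gives $G(1)=0$.

\section{Conclusion}
The growth rate formula for irregular D-GLDPC ensembles has been derived from the beta integral, an elementary random walk estimate and a maximization in one variable. For rational weights strictly between zero and the maximum, the growth rate is the largest value among the positive solutions of the $4\times4$ system, with $0$ included at the exceptional weight if there is one. A numerical solver for that system may return a solution of smaller value. Formula (\ref{eq:maxmin}) offers a way to compare the candidates, since its inner problem is strictly convex in $(\log x,\log y)$ and its outer problem is one-dimensional.

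\end{document}
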